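# A SHARP REALIZATION RESULT IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We consider the minimization of $n$ continuous coercive criteria on a metric space whose closed balls are compact. We show that if the space has covering dimension at most $d$ and $n\ge 2d+2$, then the sets of points of minimum are exactly the nonempty bounded $G_\delta$ sets. For every $d$ we construct a $d$-dimensional compact space on which $2d+1$ criteria are not enough. On an infinite-dimensional compact space no finite number of criteria is enough.

## 1. Introduction

Solution sets of vector optimization problems have a good deal of structure under suitable convexity or smoothness assumptions; see, for example, [6, 7]. Zaslavski [9] studied criteria which are only continuous and coercive. He showed that the set of points of minimum is nonempty and bounded and that, with at least two criteria and no isolated points, the set of minimal values is generically infinite. In [10] he showed that this set is nonclosed for a dense class of problems. Here we ask how complicated these sets can be. The answer depends on the number of criteria and on the dimension of the underlying space.

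We give $\mathbb R^n$ the maximum norm and denote its open balls by $B(y,r)$. We write $y\le z$ if $y_i\le z_i$ for all $i$, $y<z$ if in addition $y\ne z$, and $y\ll z$ if $y_i<z_i$ for all $i$. Put
$$\mathbf 1=(1,\dots,1),\qquad \mu(y)=\min_i y_i. \tag{1.1}$$
The symbol $\dim$ stands for covering dimension.

Let $(X,\rho)$ be a metric space whose closed balls are compact, and fix $\theta\in X$. Let $\mathcal A_n$ be the space of continuous maps $F:X\to\mathbb R^n$ all of whose components tend to $\infty$ as $\rho(x,\theta)\to\infty$, with the topology of uniform convergence. The set $M(F)$ of *points of minimum* consists of the $x\in X$ for which no $x'$ satisfies $F(x')<F(x)$. The set of *minimal values* is $v(F)=F(M(F))$. A point $x$ is *weakly minimal* if no $x'$ satisfies $F(x')\ll F(x)$.

We begin with the necessary conditions, which are verified in Section 2.

**PROPOSITION 1.1.** *Let $F\in\mathcal A_n$. Then $M(F)$ is a nonempty bounded $G_\delta$ set, every element of $F(X)$ majorizes an element of $v(F)$, and $v(F)$ is homeomorphic to a subset of $\mathbb R^{n-1}$.*

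The next two theorems are our main results. The first shows that, with enough criteria, nothing more can be said about $M(F)$.

**THEOREM 1.2.** *Let $d\ge0$ and $n\ge 2d+2$, and let $E\subset X$ be a nonempty bounded $G_\delta$ set with $\dim\overline E\le d$. Then there is $F\in\mathcal A_n$ such that $M(F)=E$ and $F$ maps $E$ homeomorphically onto $v(F)$.*

**THEOREM 1.3.**

(a) *For every $d\ge0$ there are a $d$-dimensional compact metric space $X$ without isolated points and a dense $G_\delta$ set $E\subset X$ such that $M(F)\ne E$ for all $F\in\mathcal A_n$ with $n\le 2d+1$.*

(b) *If $\dim X\ge d\ge1$, then some nonempty bounded $G_\delta$ subset of $X$ is not of the form $M(F)$ with $F\in\mathcal A_n$, $n<d$. If $X$ contains an infinite-dimensional compact set, then some such subset is not of this form for any $n$.*

(c) *If $X$ contains a topological copy of $[0,1]^d$, $d\ge1$, then some nonempty bounded $G_\delta$ subset of $X$ is not of the form $M(F)$ with $F\in\mathcal A_n$, $n\le d+1$.*

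No injectivity is required in Theorem 1.3. The dimension of $E$ alone is no obstruction, since every nonempty compact set is the set of minimizers of a single criterion.

Thus the least number of criteria which realizes all nonempty bounded $G_\delta$ subsets of $X$ lies between $\dim X$ and $2\dim X+2$, and the upper bound is attained in every finite dimension. For $X=\mathbb R^d$, $d\ge1$, this number lies between $d+2$ and $2d+2$. We do not determine it exactly.

We can also identify the problems which acquire a prescribed solution set after an arbitrarily small perturbation.

**THEOREM 1.4.** *Let $d,n,E$ be as in Theorem 1.2 and let $F_0\in\mathcal A_n$. The following conditions are equivalent:*

(i) *$F_0$ is a uniform limit of maps $F\in\mathcal A_n$ with $M(F)=E$;*

(ii) *every point of $E$ is weakly minimal for $F_0$, and $v(F_0)\subset F_0(\overline E)$.*

*If they hold, the maps in* (i) *can be chosen to send $E$ homeomorphically onto $v(F)$.*

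**COROLLARY 1.5.** *Assume that $X$ has no isolated points. Let $Z$ be a nonempty separable completely metrizable space with $\dim Z\le d$, and let $n\ge2d+2$. Then, for a dense set of $F\in\mathcal A_n$, the set $v(F)$ is homeomorphic to the topological sum of $Z$ and a finite, possibly empty, discrete space.*

The density of problems with nonclosed $v(F)$ obtained in [10] follows by taking $d=0$ and $Z$ noncompact.

Realization theorems for Polish spaces are known for extreme points of Choquet simplices [3] and for maximal points of domains [5]. We know of no earlier result of this kind for finitely many continuous criteria. Our use of nerves and general position comes from the proof of the Menger–Nöbeling embedding theorem [4]. The category argument in Lemma 5.1 adapts a device from infinite-dimensional topology for obtaining embeddings from continuous reductions of pairs; compare [1].

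Section 3 contains the basic construction. Theorems 1.2 and 1.4 and Corollary 1.5 are proved in Section 4, and Theorem 1.3 in Section 5.

## 2. Proof of Proposition 1.1

By [9, Proposition 1.1], $M(F)$ is nonempty and bounded, and every value of $F$ majorizes a minimal value. For $k\ge1$, the pairs $(x,x')$ satisfying
$$\rho(x,\theta)\le k,\quad \rho(x',\theta)\le k,\quad F(x')\le F(x),\quad \|F(x)-F(x')\|\ge 1/k$$
form a compact set. The projections of these sets to the first factor have union $X\setminus M(F)$. Hence $M(F)$ is a $G_\delta$ set.

Put
$$\sigma_F(y)=\sup_{x\in X}\mu(y-F(x)),\qquad S(F)=\{y\in\mathbb R^n:\sigma_F(y)=0\}. \tag{2.1}$$
Since $F$ is bounded below, $\sigma_F$ is finite. It is nondecreasing and 1-Lipschitz, and $\sigma_F(y+t\mathbf 1)=\sigma_F(y)+t$. Consequently
$$\pi(y)=(y_1-y_n,\dots,y_{n-1}-y_n) \tag{2.2}$$
maps $S(F)$ homeomorphically onto $\mathbb R^{n-1}$. A point $x$ is weakly minimal exactly when $F(x)\in S(F)$. In particular $v(F)\subset S(F)$. $\square$

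Note that $S(F)$ is closed and contains the segment between any two of its points which are comparable.

## 3. Auxiliary results

Besides the subspace theorem and the countable closed sum theorem, we use the following facts about a separable metrizable space $Z$; see [2, 4].

- **(D1)** If $\dim Z\le d$, then every locally finite open cover of $Z$ has an open shrinking of multiplicity at most $d+1$, and $Z$ has a metrizable compactification of dimension at most $d$.
- **(D2)** If $Z$ is compact, $\dim Z\le d$ and $m\ge2d+1$, then embeddings are dense in $C(Z,\mathbb R^m)$.
- **(D3)** If $\dim Z\ge d\ge1$, then $Z$ has two disjoint closed subsets such that every closed set separating them has dimension at least $d-1$.

The first proposition reduces our task to compact domains.

**PROPOSITION 3.1.** *Let $F_0\in\mathcal A_n$, let $\epsilon>0$, and let $Y\subset X$ be a compact set such that for each $x\in X$ there is $z\in Y$ with $F_0(z)\le F_0(x)+\epsilon\mathbf 1$. Let $F_1:Y\to\mathbb R^n$ be continuous with $\|F_1-F_0\|\le\epsilon$ on $Y$. Then $F_1$ extends to $F\in\mathcal A_n$ with $M(F)=M(F_1)$ and $\|F-F_0\|\le5\epsilon$ on $X$.*

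*Proof.* By Tietze's theorem, $F_1$ has a continuous extension $\tilde F$ with $\|\tilde F-F_0\|\le\epsilon$. Put $\sigma(y)=\max_{z\in Y}\mu(y-F_1(z))$. Then $\sigma\circ\tilde F\ge-3\epsilon$ on $X$ and $\sigma\circ\tilde F\ge0$ on $Y$. Set
$$F(x)=\tilde F(x)+\big(\max\{0,-\sigma(\tilde F(x))\}+\epsilon\min\{1,\rho(x,Y)\}\big)\mathbf 1.$$
This map extends $F_1$ and is within $5\epsilon$ of $F_0$. If $x\notin Y$, then $\sigma(F(x))>0$, so $F(z)\ll F(x)$ for some $z\in Y$. Therefore $M(F)=M(F_1)$. $\square$

For the rest of this section fix $d\ge0$ and $m\ge2d+1$, and put $\kappa=1/(2m)$.

Let $O\subset\mathbb R^m$ be bounded and open, with complement $O^c$. A *gauge* is a positive continuous function on $O$. Suppose that $\epsilon:O\to(0,\infty]$ is bounded away from zero on compact sets, and extend it by zero. For $\lambda>0$, the formula
$$r(y)=\inf_{y'\in\mathbb R^m}\big(\epsilon(y')+\lambda\|y-y'\|\big)$$
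defines a $\lambda$-Lipschitz gauge with $r\le\epsilon$ and $r\le\lambda\operatorname{dist}(\cdot,O^c)$. Thus a smallness requirement which can be met by a constant on each compact subset of $O$ can be met by such a gauge.

**PROPOSITION 3.2.** *Let $\epsilon$ be a gauge on $O$. There is a set $L\subset O$, the union of a family of simplices of dimension at most $d$ which is locally finite in $O$, with the following properties.*

(a) *Every point of $O$ has a neighborhood $U$ such that*
$$\mu(u-u')\le-\kappa\|u-u'\|\qquad\text{for all }u,u'\in L\cap U. \tag{3.1}$$

(b) *If $Z$ is separable and metrizable, $\dim Z\le d$, and $G:Z\to O$ is continuous, then there is a continuous $G':Z\to L$ with $\|G'-G\|\le\epsilon\circ G$.*

*Proof.* Put $J=31^m$. In the hyperplane $\sum_i y_i=0$, whose dimension is at least $2d$, choose vectors $w_1,\dots,w_{J^2}$ of norm at most 1, any $2d+1$ of which are affinely independent. There is $c>0$ such that
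$$\Big\|\sum t_jw_j\Big\|\ge c\sum|t_j| \tag{3.2}$$
whenever $\sum t_j=0$ and at most $2d+1$ of the $t_j$ are nonzero. Put $\Lambda=32m/c$ and $\lambda=1/(2\Lambda+16)$. Take a $\lambda$-Lipschitz gauge $r$ with $r\le\epsilon/(2\Lambda+4)$ and $r\le\lambda\operatorname{dist}(\cdot,O^c)$.

Let $\Gamma\subset O$ be a maximal set for which the balls $B(a,r(a)/5)$, $a\in\Gamma$, are disjoint. Each compact subset of $O$ contains only finitely many points of $\Gamma$, and the balls $B_a=B(a,r(a))$ form a locally finite cover of $O$.

Call $a,a'\in\Gamma$ neighbors if $B_a\cap B_{a'}\ne\emptyset$. In this case $\|a-a'\|\le3r(a)$ and $r(a)/2\le r(a')\le2r(a)$. By comparison of volumes, each point has at most $J$ neighbors, itself included. Hence we can successively assign indices $j(a)\in\{1,\dots,J^2\}$ so that distinct points with a common neighbor have different indices.

Choose points $\Phi(a)$, any $m+1$ of which are affinely independent, such that
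$$\|\Phi(a)-a-\Lambda r(a)w_{j(a)}\|\le r(a).$$
If $a$ is a neighbor of $a_0$ and $r_0=r(a_0)$, then
$$\|\Phi(a)-a_0-\Lambda r_0w_{j(a)}\|\le 3r_0+3\Lambda\lambda r_0+2r_0\le8r_0. \tag{3.3}$$
Let $L$ be the union of the simplices with vertices $\Phi(a_0),\dots,\Phi(a_k)$, where $k\le d$ and $B_{a_0}\cap\dots\cap B_{a_k}\ne\emptyset$. By (3.3), such a simplex lies within $(\Lambda+8)r_0\le\operatorname{dist}(a_0,O^c)/2$ of $a_0$. So the simplices lie in $O$ and form a locally finite family there. Since $2d+2\le m+1$, any two of them are disjoint or meet in a common face.

It suffices to prove (a) at a point $y\in L$. Near $y$, the set $L$ consists only of simplices containing $y$. Let $u,u'$ lie in two such simplices. These have a common vertex $\Phi(a_0)$, so
$$u-u'=\sum t_a\Phi(a),\qquad \sum t_a=0,$$
where the sum runs over at most $2d+1$ neighbors of $a_0$. Their indices are distinct. Write $u-u'=\xi+\zeta$, where $\xi=\Lambda r_0\sum t_aw_{j(a)}$. By (3.2) and (3.3), $\|\zeta\|\le\|\xi\|/(4m)$. The coordinates of $\xi$ sum to zero, so $\mu(\xi)\le-\|\xi\|/m$. Therefore
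$$\mu(u-u')\le-\frac{3\|\xi\|}{4m}\le-\frac{3}{5m}\|u-u'\|\le-\kappa\|u-u'\|.$$

To prove (b), apply (D1) to the cover $\{G^{-1}(B_a)\}$ and take a partition of unity $\{\chi_a\}$ subordinate to the shrinking. Then $G'=\sum\chi_a\Phi(a)$ maps $Z$ into $L$. If $\chi_a(x)>0$, then
$$\|\Phi(a)-G(x)\|\le(\Lambda+2)r(a)\le(2\Lambda+4)r(G(x))\le\epsilon(G(x)).\qquad\square$$

Now let $(Y,\rho)$ be a compact metric space with $\dim Y\le d$, and let $E$ be dense in $Y$. We shall build a map $(G,h):Y\to\mathbb R^m\times\mathbb R$ which sends $E$ into the graph of a strictly decreasing function $\psi$. The other points will be placed at jumps of $\psi$, above the graph.

A *stage* is a quadruple $(G,h,\psi,O)$ in which $G:Y\to\mathbb R^m$ and $h:Y\to\mathbb R$ are continuous, $O\subset\mathbb R^m$ is bounded and open, and $\psi:\mathbb R^m\to\mathbb R$ is continuous on $O$. With $\Omega=G^{-1}(O)$, we require that

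- **(S1)** $h\ge\psi\circ G$ on $Y$, with equality on $E\cup\Omega$;
- **(S2)** for each $x\in Y\setminus(E\cup\Omega)$ there is $e\in Y\setminus\Omega$ with $G(e)\le G(x)$ and $h(e)<h(x)$;
- **(S3)** $G$ is injective on $E\setminus\Omega$.

A *tolerance* is a continuous function $\delta:\Omega\to(0,\infty)$ with $\delta(x)\le\operatorname{dist}(G(x),O^c)/2$. A pair $(G',h')$, or a stage containing it, is *$\delta$-close* to the given stage if
$$(G',h')=(G,h)\ \text{ on }Y\setminus\Omega,\qquad \|(G',h')-(G,h)\|\le\delta\ \text{ on }\Omega. \tag{3.4}$$
Such a pair satisfies $G'(\Omega)\subset O$, and it is continuous on $Y$ as soon as it is continuous on $\Omega$.

The preimage under $G$ of a compact subset of $O$ is a compact subset of $\Omega$. Hence for every tolerance $\delta$ there is a gauge $s$ such that, for all $x\in\Omega$,
$$4s(G(x))\le\delta(x),\qquad |\psi(y)-\psi(G(x))|\le\delta(x)/2\ \text{ if }\ \|y-G(x)\|\le s(G(x)). \tag{3.5}$$
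In particular, we may replace $G$ on $\Omega$ by any continuous $G'$ with $\|G'-G\|\le s\circ G$, and replace $h$ there by $\psi\circ G'$. The result is a $\delta$-close stage with the same $\psi$, $O$ and $\Omega$. We call this operation a *simple move*.

**PROPOSITION 3.3.** *Let $(G,h,\psi,O)$ be a stage, $\delta$ a tolerance, $K\subset Y\setminus E$ a compact set, and $\eta>0$. There is a $\delta$-close stage $(G',h',\psi',O')$ such that $O'\subset O$, the set $\Omega'=G'^{-1}(O')$ misses $K$, and $G'$ is injective on $\Omega'$. Moreover, $b=\psi'-\psi$ vanishes outside $O$, satisfies $|b|\le\eta$, and*
$$b(y')\le b(y)+\eta\|y'-y\|\qquad\text{whenever }y\le y'. \tag{3.6}$$

*Proof.* We may assume that $\Omega\ne\emptyset$.

*Step 1. Reductions.* By Proposition 3.2, a simple move achieves $G(\Omega)\subset L$, with $L$ as in that proposition.

A simple move can also make $G$ injective on $\Omega$. To see this, put $G_u=G+(s\circ G)u$, where $u$ ranges over the complete space of continuous maps $\Omega\to[-1,1]^m$ with the uniform metric. For disjoint compact sets $C,C'\subset\Omega$, the condition $G_u(C)\cap G_u(C')=\emptyset$ is open. It is dense by (D2) and Tietze's theorem. Countably many such pairs separate the points of $\Omega$, so Baire's theorem gives an injective $G_u$.

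We make the first of these moves before the construction below and the second after it, using a tolerance at most $\delta/3$ for each of the three operations. We may therefore disregard injectivity on $\Omega'$ and assume that $A:=G(\Omega)\subset L$. The set $A=G(Y)\cap O$ is closed in $O$.

Choose a $\frac14$-Lipschitz gauge $s\le\operatorname{dist}(\cdot,O^c)/4$ which satisfies (3.5) and for which (3.1) holds with $U=B(y,2s(y))$ for every $y\in O$.

*Step 2. Paths around $L$.* If $d=0$, put $\Pi=\emptyset$. Suppose that $d\ge1$. For $l\in A$, the points $l^\pm=l\pm\frac14s(l)\mathbf 1$ lie outside $L$ by (3.1). The ball $B(l,s(l)/2)$ meets finitely many simplices of $L$, each of codimension at least 2. So $l^+$ and $l^-$ are joined by a path in $B(l,s(l)/2)\setminus L$.

The union of this path with small closed balls about its ends is a compact subset of $B(l,s(l)/2)\setminus L$. It contains such a path for every point of $A$ in some neighborhood of $l$. Cover $A$ by these neighborhoods, using a set of centers $l$ which is locally finite in $O$. We obtain a set $\Pi\subset O\setminus L$, closed in $O$, such that
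$$l^+\text{ and }l^-\text{ are joined by a path in }\Pi\cap B(l,s(l)/2)\quad\text{for every }l\in A. \tag{3.7}$$

*Step 3. A staircase near $A$.* The open set
$$V=\{y\in O\setminus\Pi:\operatorname{dist}(y,A)<\kappa s(y)/30\}$$
contains $A$. Choose an open set $V'\subset O$ containing $A$ whose closure $W$ in $O$ lies in $V$. Extend $s$ by zero and put
$$\beta(y)=\min\{1,\eta\}\cdot\min\{1,s(y),\operatorname{dist}(y,\mathbb R^m\setminus V')\}.$$
This function is $\eta$-Lipschitz, positive on $A$, and zero outside $W$. Choose a gauge $\nu\le\kappa s/30$ such that
$$\beta(y)>|\psi(y)-\psi(y')|\quad\text{if }l\in A\text{ and }\|y-l\|,\|y'-l\|\le3\nu(l)/\kappa. \tag{3.8}$$

Since $G(E\cap\Omega)$ is dense in $A$, it has a subset $P$, locally finite in $O$, with $\operatorname{dist}(l,P)\le\nu(l)$ for all $l\in A$. Then $\operatorname{dist}(y,P)<\kappa s(y)/12$ for $y\in V$. For each $p\in P$ choose $e_p\in E\cap\Omega$ with $G(e_p)=p$. The set $D=\{e_p:p\in P\}$ is locally finite in $\Omega$ and misses $K$.

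Whenever $y\in O$ and the finite set $P\cap B(y,s(y))$ is nonempty, define
$$\tau(y)=\max\{\mu(y-p):p\in P\cap B(y,s(y))\}. \tag{3.9}$$
Let $y\in V$, let $p_0$ be a point of $P$ nearest to $y$, and put $r=\|y-p_0\|$. Then $\mu(y-p_0)\ge-r$. On the other hand, for $p\in P\cap B(y,2s(y))$, inequality (3.1) gives
$$\mu(y-p)\le\mu(p_0-p)+r\le-\kappa\|y-p\|+2r.$$
So every maximizer of $\mu(y-p)$ over $P\cap B(y,2s(y))$ satisfies
$$\|y-p\|\le3\operatorname{dist}(y,P)/\kappa<s(y)/4. \tag{3.10}$$
For $y\in V$, the ball in (3.9) can therefore be replaced by any set between $B(y,s(y)/2)$ and $B(y,2s(y))$.

This has two consequences. First, near each point of $V$ the function $\tau$ is the maximum of a fixed finite family of functions $\mu(\cdot-p)$. Hence it is continuous and locally nondecreasing on $V$. Second,
$$\tau(l+t\mathbf 1)=\tau(l)+t\qquad\text{for }l\in A,\ |t|\le s(l)/4. \tag{3.11}$$
By (3.1) and the choice of $P$, we also have $-\nu\le\tau\le0$ on $A$ and $\tau=0$ on $P$.

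*Step 4. The jump.* Define
$$O'=O\setminus\{y\in W:\tau(y)=0\},\qquad b(y)=\begin{cases}-\beta(y)&\text{if }y\in V\text{ and }\tau(y)\ge0,\\0&\text{otherwise,}\end{cases}$$
and put $\psi'=\psi+b$. The set $O'$ is open and misses $P$, and $\psi'$ is continuous on it. Also $-\eta\le b\le0$, and $b=0$ outside $O$.

We verify (3.6). Let $y\le y'$. We may assume that $b(y)=-\beta(y)<0$. If $\beta>0$ on the segment $[y,y']$, then this segment lies in $V$ and $\tau$ is nondecreasing along it. Thus $b(y')=-\beta(y')$, and (3.6) follows from the Lipschitz bound on $\beta$. If $\beta$ vanishes somewhere on the segment, then $\beta(y)\le\eta\|y'-y\|$, and (3.6) follows from $b(y')\le0$.

*Step 5. Placing $K$ on the jump.* For $x\in\Omega$ put
$$g(x)=\min\{s(G(x))/8,\rho(x,K)\},\qquad G_1(x)=G(x)-\big(\tau(G(x))+g(x)\big)\mathbf 1,$$
where $\rho(x,\emptyset)=\infty$. The map $G_1$ is continuous and $\|G_1-G\|\le(s\circ G)/8$. By (3.11), $\tau\circ G_1=-g$. Hence
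$$G_1(x)\in O',\quad b(G_1(x))=0\qquad\text{for }x\in\Omega\setminus K. \tag{3.12}$$
Let $x\in K\cap\Omega$, put $l=G(x)$, and let $p$ attain the maximum defining $\tau(l)$. Then $\mu(G_1(x)-p)=0$. By (3.10) and $|\tau(l)|\le\nu(l)$, both $p$ and $G_1(x)$ lie within $3\nu(l)/\kappa$ of $l$. So (3.8) gives
$$G_1(x)\notin O',\qquad p\le G_1(x),\qquad \psi'(p)=\psi(p)-\beta(p)<\psi(G_1(x)). \tag{3.13}$$

*Step 6. Making each $(p,\psi'(p))$ a value.* Choose pairwise disjoint compact neighborhoods $U_p\subset\Omega\setminus K$ of the points $e_p$. Take them so small that $G(U_p)\subset B(p,s(p)/8)$ and $G_1(U_p)$ lies in a convex subset of $O'$. They form a locally finite family in $\Omega$. Put $G'=G$ outside $\Omega$ and $G'=G_1$ on $\Omega\setminus\bigcup U_p$.

If $d=0$, take the sets $U_p$ to be open as well, and put
$$G'(x)=p+\min\{\rho(x,e_p),s(p)/4\}\mathbf 1,\qquad x\in U_p.$$

If $d\ge1$, take $U_p=\{x\in Y:\rho(x,e_p)\le2r_p\}$ with $r_p>0$. Let $\gamma_p:[0,1]\to B(p,s(p)/2)$ run linearly from $p$ to $p^+$, then along a path (3.7) to $p^-$, and then linearly to $G_1(e_p)=p-g(e_p)\mathbf 1$. By (3.11) and $\Pi\cap W=\emptyset$, we have $\gamma_p(t)\in O'$ for $t>0$. For $x\in U_p$ and $t=\rho(x,e_p)/r_p$ put
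$$G'(x)=\begin{cases}\gamma_p(t),&0\le t\le1,\\(2-t)G_1(e_p)+(t-1)G_1(x),&1\le t\le2.\end{cases}$$

In both cases $G'$ is continuous on $\Omega$ and $G'(e_p)=p$. On $U_p$ we have $\|G'-G\|\le5s(p)/8\le s\circ G$, so $\|G'-G\|\le s\circ G$ throughout $\Omega$. By (3.12) and (3.13),
$$\Omega'=\Omega\setminus(K\cup D).$$

Define $h'=h$ outside $\Omega$, $h'=\psi\circ G'$ on $K\cap\Omega$, and $h'=\psi'\circ G'$ on $\Omega\setminus K$. This function is continuous on $\Omega'$. Near a point of $K\cap\Omega$ it equals $\psi\circ G_1$, by (3.12). Near $e_p$ it equals $(\psi-\beta)\circ G'$, because there $G'(x)=p+t\mathbf 1$ with $t\ge0$ small. Hence $h'$ is continuous on $\Omega$. By (3.5),
$$|h'-h|\le\delta/2+s\circ G'\le\delta/2+2\,s\circ G\le\delta\quad\text{on }\Omega.$$
So (3.4) holds.

Finally, (S1) follows from the definition of $h'$ and from $b\le0$. The new points to be checked in (S2) are those of $K\cap\Omega$, and for them (3.13) allows us to take $e=e_p$. Property (S3) holds because $E\setminus\Omega'=(E\setminus\Omega)\cup D$, and $G'$ maps these two parts injectively into $O^c$ and $O$, respectively. $\square$

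## 4. Proofs of Theorems 1.2 and 1.4 and of Corollary 1.5

**LEMMA 4.1.** *Let $Y$ be a nonempty compact metric space with $\dim Y\le d$, let $E$ be a dense $G_\delta$ subset, and let $m\ge2d+1$. Let $G_0:Y\to\mathbb R^m$ and $\psi_0:\mathbb R^m\to\mathbb R$ be continuous, and suppose that for some $c>0$*
$$\psi_0(y')\le\psi_0(y)-c\|y'-y\|\qquad\text{whenever }y\le y'. \tag{4.1}$$
*For each $\epsilon>0$ there is a continuous $F:Y\to\mathbb R^{m+1}$, uniformly within $\epsilon$ of $(G_0,\psi_0\circ G_0)$, such that $M(F)=E$ and $F$ maps $E$ homeomorphically onto $v(F)$.*

*Proof.* Write $Y\setminus E=\bigcup_{k\ge0}K_k$ with $K_k$ compact. Put $h_0=\psi_0\circ G_0$, and let $O_0$ be an open ball containing $G_0(Y)$. This defines a stage with $\Omega_0=Y$.

We obtain stage $k+1$ from stage $(G_k,h_k,\psi_k,O_k)$ by applying Proposition 3.3 with $K=K_k$, $\eta=2^{-k-2}c$, and the following tolerance. For $1\le j\le k$, each $x\in\Omega_j$ is the only preimage of $G_j(x)$. Hence the continuous function
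$$\omega_j(x)=\min_{z\in Y}\big(\|G_j(x)-G_j(z)\|+\max\{0,1/j-\rho(x,z)\}\big)$$
is positive on $\Omega_j$. Put $\omega_0=\epsilon$. The sets $\Omega_j$ decrease, so we may take
$$\delta_k(x)=2^{-k-3}\min_{0\le j\le k}\min\{\omega_j(x),\operatorname{dist}(G_j(x),O_j^c)\},\qquad x\in\Omega_k.$$

The maps $(G_k,h_k)$ converge uniformly to a continuous map $F=(G,h)$ within $\epsilon$ of $(G_0,h_0)$. We have $F=(G_j,h_j)$ outside $\Omega_j$, while
$$G(x)\in O_j,\qquad\|G(x)-G_j(x)\|\le\omega_j(x)/4\qquad\text{for }x\in\Omega_j. \tag{4.2}$$
The functions $\psi_k$ converge uniformly to a function $\psi$ which equals $\psi_j$ outside $O_j$. By (3.6) and (4.1),
$$\psi(y')\le\psi(y)-\tfrac c2\|y'-y\|\qquad\text{whenever }y\le y'. \tag{4.3}$$

We claim that $h\ge\psi\circ G$, with equality on $E$. At a point outside some $\Omega_j$ this follows from (S1). If $x\in\bigcap_j\Omega_j$, then by (4.2) every $\psi_j$ is continuous at $G(x)$. So is their uniform limit, and therefore
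$$h(x)=\lim_k\psi_k(G_k(x))=\psi(G(x)).$$
This proves the claim.

Let $x\in E$ and $F(z)\le F(x)$. The claim and (4.3) give
$$\psi(G(z))\le h(z)\le h(x)=\psi(G(x))\le\psi(G(z))-\tfrac c2\|G(x)-G(z)\|.$$
Hence $F(z)=F(x)$, and $x\in M(F)$. If instead $x\in K_k$, then $x\notin E\cup\Omega_{k+1}$, and (S2) supplies $e\notin\Omega_{k+1}$ with $F(e)<F(x)$. Thus $M(F)=E$.

Now let $x,z\in E$ be distinct. If both lie outside some $\Omega_j$, then $G(x)\ne G(z)$ by (S3). If exactly one lies in $\Omega_j$ for some $j$, then exactly one of $G(x),G(z)$ lies in $O_j$. If both lie in every $\Omega_j$, choose $j\ge1/\rho(x,z)$. Then $\omega_j(x)$ and $\omega_j(z)$ are at most $\|G_j(x)-G_j(z)\|$, and (4.2) gives
$$\|G(x)-G(z)\|\ge\tfrac12\|G_j(x)-G_j(z)\|>0.$$
So $F$ is injective on $E$. Since $Y$ is compact and $E=F^{-1}(v(F))$, the continuous bijection $F:E\to v(F)$ is closed. It is therefore a homeomorphism. $\square$

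*Proof of Theorem 1.4.* Assume (i). A relation $F_0(x')\ll F_0(x)$ persists under small perturbations, so all points of $E$ are weakly minimal for $F_0$. Let $y\in v(F_0)$. Proposition 1.1, applied to the approximating maps, gives for each $\epsilon>0$ a point $z\in E$ with $F_0(z)\le y+2\epsilon\mathbf 1$. By compactness, some $z\in\overline E$ satisfies $F_0(z)\le y$, and hence $F_0(z)=y$. This proves (ii).

Assume (ii). Let $\epsilon>0$, and put $Y=\overline E$ and $m=n-1$. Then $F_0(Y)\subset S(F_0)$. For $t>0$, the Lipschitz function $\Psi(y)=\sigma_{F_0}(y)+t\sum_{i=1}^ny_i$ satisfies
$$t\|y'-y\|\le\Psi(y')-\Psi(y)\le(1+nt)\|y'-y\|\qquad\text{whenever }y\le y'.$$
Its zero set is therefore the graph of a continuous function $\psi_0:\mathbb R^m\to\mathbb R$ satisfying (4.1) with $c=t/(1+nt)$. If $F_0=(f_1,\dots,f_n)$, then
$$x\mapsto F_0(x)-c\Big(\sum_{i=1}^nf_i(x)\Big)\mathbf 1$$
maps $Y$ into this graph. So this map has the form $(G_0,\psi_0\circ G_0)$, and for small $t$ it is within $\epsilon/2$ of $F_0$ on $Y$.

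Lemma 4.1 now gives $F_1:Y\to\mathbb R^n$ within $\epsilon$ of $F_0$ such that $M(F_1)=E$ and $F_1$ maps $E$ homeomorphically onto $v(F_1)$. By (ii) and Proposition 1.1, each value of $F_0$ majorizes an element of $F_0(Y)$. Proposition 3.1 extends $F_1$ to a map $F\in\mathcal A_n$ within $5\epsilon$ of $F_0$ with $M(F)=E$. $\square$

*Proof of Theorem 1.2.* The map $F_0(x)=\rho(x,E)\mathbf 1$ belongs to $\mathcal A_n$ and satisfies condition (ii) of Theorem 1.4. $\square$

*Proof of Corollary 1.5.* By (D1), $Z$ has a metrizable compactification $\hat Z$ of dimension at most $d$. Being completely metrizable, $Z$ is a $G_\delta$ subset of $\hat Z$. Theorem 1.2 gives a continuous $H:\hat Z\to\mathbb R^n$ with $v(H)$ homeomorphic to $Z$.

Let $F_0\in\mathcal A_n$ and $\epsilon>0$. In the bounded set $v(F_0)$ choose an $\epsilon$-net of distinct points $y_j=F_0(x_j)$, $j=1,\dots,q$. Since $X$ is complete and has no isolated points, there is a Cantor set $C\subset X\setminus\{x_2,\dots,x_q\}$ on which $\|F_0-y_1\|\le\epsilon/2$. Let $\chi:C\to\hat Z$ be a continuous surjection. On $Y=C\cup\{x_2,\dots,x_q\}$ define
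$$F_1=y_1+tH\circ\chi\ \text{ on }C,\qquad F_1(x_j)=y_j\ \text{ for }j\ge2.$$
For small $t>0$, this map is within $\epsilon$ of $F_0$, and no point of the compact set $F_1(C)$ is comparable with any of $y_2,\dots,y_q$. Hence
$$v(F_1)=(y_1+t\,v(H))\cup\{y_2,\dots,y_q\}$$
has the required form. Proposition 3.1, with $2\epsilon$ in place of $\epsilon$, gives $F\in\mathcal A_n$ within $10\epsilon$ of $F_0$ with $v(F)=v(F_1)$. $\square$

## 5. Proof of Theorem 1.3

**LEMMA 5.1.** *Let $Y\subset X$ be compact, let $T$ be $[0,1]$ or the Cantor set, and let $\varphi:Y\to T$ be continuous. Put $Y_r=\varphi^{-1}(r)$. There are a $\sigma$-compact set $N\subset Y$ and a countable set $Q\subset T$ with the following properties.*

(a) *The set $N\cap Y_r$ is compact for every $r$ and empty for $r\notin Q$. If $\varphi$ is open, then $N$ is dense in $Y$.*

(b) *If $n\ge1$, $F\in\mathcal A_n$ and $M(F)\cap Y=Y\setminus N$, then the points $r\notin Q$ for which $\pi\circ F$ embeds $Y_r$ in $\mathbb R^{n-1}$ are dense in $T$.*

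*Proof.* Fix a countable base of $Y$ which includes the empty set. Let $(A_j,B_j)$ enumerate the ordered pairs of disjoint closures of its members. Choose pairwise disjoint countable dense sets $Q_j\subset T$, and put
$$Q=\bigcup_jQ_j,\qquad N=\bigcup_j\ \bigcup_{r\in Q_j}(A_j\cap Y_r).$$
Then $N\cap Y_r=A_j\cap Y_r$ for $r\in Q_j$. If $\varphi$ is open, the image of each nonempty basic open set meets every $Q_j$. This proves (a).

Let $F$ be as in (b). By compactness, the set
$$C_j=\{r\in T:F(A_j\cap Y_r)\cap F(B_j\cap Y_r)\ne\emptyset\}$$
is closed. If $r\in Q_j$, then $B_j\cap Y_r\subset M(F)$, whereas $A_j\cap Y_r$ misses $M(F)$. Membership in $M(F)$ depends only on the value of $F$, so $r\notin C_j$. Thus $C_j$ is nowhere dense.

By Baire's theorem, $T\setminus(Q\cup\bigcup_jC_j)$ is dense in $T$. For $r$ in this set, $F$ maps the compact set $Y_r$ injectively into $v(F)$, on which $\pi$ is injective. $\square$

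*Proof of Theorem 1.3.* (a) Let $\Delta$ be the $d$-skeleton of the $(2d+2)$-dimensional simplex. The van Kampen–Flores theorem [8] states that $\Delta$ does not embed in $\mathbb R^{2d}$. Let $T$ be the Cantor set, put $X=Y=\Delta\times T$, and let $\varphi$ be the projection onto $T$. This space is compact and $d$-dimensional and has no isolated points.

Take $N$ and $Q$ from Lemma 5.1. The $G_\delta$ set $E=X\setminus N$ contains $\Delta\times(T\setminus Q)$ and is therefore dense. If $M(F)=E$, then $\Delta$ embeds in $\mathbb R^{n-1}$. Hence $n\ge2d+2$.

(b) By the sum theorem, $X$ contains a compact set $Y$ with $\dim Y\ge d$. Take the two closed subsets of $Y$ given by (D3), and a continuous $\varphi:Y\to[0,1]$ equal to 0 on one and to 1 on the other. Each $Y_r$ with $0<r<1$ separates these sets, so $\dim Y_r\ge d-1$. With $N$ as in Lemma 5.1, the $G_\delta$ set $Y\setminus N$ is nonempty, and
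$$F\in\mathcal A_n,\quad M(F)\cap Y=Y\setminus N\quad\Longrightarrow\quad n\ge d. \tag{5.1}$$
This proves the first assertion.

Let $X_0\subset X$ be compact and infinite-dimensional. By compactness and the sum theorem, some $x_0\in X_0$ has only infinite-dimensional neighborhoods in $X_0$. By the sum theorem again, each of these neighborhoods contains compact sets of arbitrarily large dimension which miss $x_0$. So we can successively choose disjoint compact sets $Y^{(k)}\subset X_0$ with $\dim Y^{(k)}\ge k$. Construct $N^{(k)}\subset Y^{(k)}$ as above, and put $E=X_0\setminus\bigcup_kN^{(k)}$. If $M(F)=E$, then (5.1) gives $n\ge k$ for every $k$, which is impossible.

(c) The space $X$ contains a copy of $Y=\mathbb S^{d-1}\times[0,1]$. Apply Lemma 5.1 to the projection onto $[0,1]$, and put $E=Y\setminus N$. Both $E$ and $N$ are dense in $Y$.

Suppose that $M(F)=E$ with $n\le d+1$. By repeating a criterion, we may assume that $n=d+1$. Since $E$ is dense in $Y$, we have $F(Y)\subset S(F)$. Recall that $\pi$ maps $S(F)$ homeomorphically onto $\mathbb R^d$, and put $f=\pi\circ F|_Y$.

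For $z\notin f(Y_r)$, let $w_r(z)$ be the winding number modulo 2 of $f|_{Y_r}$ about $z$. For $d=1$ this is the parity of the number of points of $Y_r$ which are mapped to the right of $z$. The function $(r,z)\mapsto w_r(z)$ is locally constant on its domain, which is open in $[0,1]\times\mathbb R^d$. We claim that
$$\text{for each }y\in F(N),\ \ w_r(\pi(y))\text{ is defined and independent of }r\in[0,1]\setminus Q. \tag{5.2}$$

Choose $p\in v(F)$ with $p<y$. The half-open segment $I=(p,y]$ lies in $S(F)$ and misses $v(F)$. For $r\notin Q$ we have $F(Y_r)\subset v(F)$, so the connected set $\pi(I)$ misses $f(Y_r)$. Thus $w_r$ has a constant value $w(r)$ on $\pi(I)$.

Suppose that $w$ is not constant. Repeated subdivision at points outside $Q$ then gives sequences $r_k,r_k'\notin Q$ with a common limit $r^*$ and with $w(r_k)\ne w(r_k')$. By local constancy, $w_{r^*}$ is not defined at any point of $\pi(I)$. This means that $I\subset F(Y_{r^*})$, and hence $I\subset F(N\cap Y_{r^*})$. The last set is compact, so it contains $p$. But no point of $N$ has a minimal value. This contradiction proves (5.2).

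Now let $r,r'\notin Q$ be such that $f$ embeds both $Y_r$ and $Y_{r'}$. Suppose that some $z_0$ belongs to $f(Y_r)\setminus f(Y_{r'})$. By the Jordan–Brouwer theorem (or directly if $d=1$), $w_r$ takes both values in every neighborhood of $z_0$, whereas $w_{r'}$ is constant near $z_0$. So there is a nonempty open set $U$ on which $w_r$ and $w_{r'}$ are defined and different. Homotopy invariance gives $U\subset f(Y)$. Thus $f^{-1}(U)$ is a nonempty open subset of $Y$. It meets $N$, contrary to (5.2).

It follows that $f(Y_r)=f(Y_{r'})$. By Lemma 5.1, the parameters under consideration are dense in $[0,1]$, so continuity gives $f(Y)=f(Y_r)$. Therefore $F(Y)=F(Y_r)\subset v(F)$, which is impossible because $N\ne\emptyset$. $\square$
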